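# DETERMINING THE NUMBER OF WEAK FACTORS WITHOUT MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the consistency theorem of Bai and Ng (2002) for the number of factors to panels with no moments, weak factors and corrupted periods. The criterion uses trimmed singular values of the cross-product of two blocks of periods. Suppose that unit-length combinations of the errors are uniformly bounded in probability, that the errors are uniformly absolutely regular over time at any rate, and that the factors remain nondegenerate after trimming. With a suitable penalty, the criterion is then consistent whenever the strength of the weakest factor grows faster than $1+\sqrt{N/T}$. This holds for any relation between $N$ and $T$, and an adversary may replace any fixed fraction below one half of the periods in each block. No estimator improves on this rate, even with light tails and clean data. Under near-epoch dependence the rate has a third term, which is also optimal. If the number of factors is bounded and the corrupted fraction is small enough, a polynomial-time algorithm attains the same rates. No function of the sample second-moment matrix is consistent over this class, even for strong factors.

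JEL Classification: C13, C33, C38

## 1 Introduction

A factor model divides the movements in a large panel into those that survive aggregation and those that wash out. Tests of arbitrage pricing, diffusion index forecasts and measures of the business cycle all begin by counting movements of the first kind. The data used in these exercises are seldom well behaved. Returns have heavy tails, and their large values tend to arrive together. Some periods, such as a financial crisis, do not follow the model at all. Some factors are far from pervasive. This paper studies the number of factors when all three problems are present.

The benchmark is Theorem 2 of Bai and Ng (2002). For $N$ series and $T$ periods, it states that a penalized least squares criterion is consistent if the penalty $g$ satisfies $g\to0$ and $\min(N,T)\,g\to\infty$. It assumes eight moments for the errors, four for the factors, and a known bound on the number of factors. It also assumes that $\mu$, the smallest eigenvalue of the cross-product of the loadings, is of order $N$.[^1] We show that a different measure of fit is consistent whenever

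$$
\frac1N+\frac1{\sqrt{NT}}+\frac{\theta}{T}\ \ll\ g\ \ll\ \frac{\mu}{N}. \tag{1}
$$

Here $\theta\in[0,1]$ measures the dependence between errors that are far apart in time. The case $\theta=1$, $\mu\asymp N$ gives the conditions of Bai and Ng. We may take $\theta=0$ if the errors are uniformly absolutely regular and their unit-length combinations are uniformly bounded in probability. No moment is then needed, and the cross-section dependence is otherwise arbitrary. The factors must remain nondegenerate when a fraction of the periods is deleted, but their number may grow, and a fixed fraction of the periods may be corrupted. We also prove that when no penalty satisfies (1), no estimator is consistent over the class.

Earlier work relaxes the benchmark in several directions. Li, Li and Shi (2017) let the number of factors grow. Onatski (2010) and Fan, Guo and Zheng (2022) allow weak factors when $N$ and $T$ are proportional, and Bai and Ng (2023) study principal components when $\mu\gg1+N/T$. These methods, like that of Ahn and Horenstein (2013), are functions of the sample covariance matrix and rely on moment or spectral norm conditions. For heavy tails, Barigozzi, Cho and Maeng (2026) need slightly more than two moments. Yu, He and Zhang (2019) need none but assume an elliptical distribution, and Qiu, Li and Yao (2025) assume a scale mixture with proportional dimensions. Jha (2026) studies a rank method for errors with independent columns. Chen, Dolado and Gonzalo (2021) count strong factors in conditional quantiles, a model that is not nested with ours.

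The closest result is Theorem 2 of Cen, Yan and Cho (2026), which allows corrupted periods and requires no moments. It assumes independent elliptical observations, strong factors and $\sqrt N\log N=o(T)$. It permits $o(T/N^{1/4})$ corrupted periods, located independently of the data. We remove each of these restrictions, although our criterion needs a penalty and theirs does not. We know of no earlier result that reaches the strength $1+\sqrt{N/T}$ under general cross-section dependence without moments. That order is the familiar one for light-tailed spiked covariance models; see Cai, Ma and Wu (2015) for the Gaussian detection boundary.

Several of our tools are borrowed. The cross-product of two subsamples is the cross data matrix of Yata and Aoshima (2010); see also Hung, Yeh and Huang (2024). Zhang, Cai and Wu (2022) and Lyu and Yuan (2025) remove the bias of principal components by related devices. Charikar, Steinhardt and Valiant (2017) showed that an independent sample with two moments has a large subset with bounded covariance. Our Lemma 2 is a finite form of the factorization principle of Maurey (1974). Its proof uses duality and Gaussian rounding as in Depersin and Lecué (2022) and Diakonikolas, Kane and Pensia (2020). Lemma 3 starts from an argument of Lugosi and Mendelson (2019). The algorithm is a filter in the sense of Diakonikolas et al. (2019). Steinhardt, Charikar and Valiant (2018) give a robust low-rank approximation whose rank may exceed the target by a constant factor. What we add is a bound for the trimmed cross-product of dependent vectors without moments, a filter that finds the exact rank, and the resulting threshold.

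Section 2 gives the model and assumptions. Section 3 studies the trimmed singular values, and Section 4 uses them to estimate the number of factors. Section 5 gives the lower bounds and Section 6 concludes. The Appendix contains the proofs.

[^1]: The part of the proof that rules out overfitting needs the error matrix to have spectral norm $O_p(\sqrt N+\sqrt T)$. This point is taken up in an erratum (Bai and Ng, 2006), and the bound is assumed directly in Bai and Ng (2023). Our comparisons are with the theorem under this bound.

## 2 Preliminaries

We observe $N$-vectors $X_1,\dots,X_T$ with

$$
X_t=\Lambda F_t+e_t\qquad\text{for } t\notin\mathcal O. \tag{2}
$$

Here $F_t$ holds the $r$ factors, $\Lambda$ is the $N\times r$ matrix of loadings, and $\mathcal O$ is an unknown set of corrupted periods. A vector of intercepts, if present, is treated as the loading of a constant factor. Limits are taken as $T\to\infty$. The dimension $N$, the number $r$ and all distributions may depend on $T$.

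Let $X$, $F$ and $e$ be the matrices with rows $X_t'$, $F_t'$ and $e_t'$. For any matrix $Z$, $Z_S$ contains the rows in $S$, $\|Z\|$ is the spectral norm, and $\sigma_k(Z)$ is the $k$th largest singular value, taken to be zero if $k$ exceeds a dimension. Let $T\ge6$ and $n=\lfloor T/3\rfloor$, so that $3n\le T\le4n$. The two *blocks* are

$$
\mathcal T_1=\{1,\dots,n\},\qquad \mathcal T_2=\{T-n+1,\dots,T\}.
$$

We fix a trimming fraction $\alpha\in(0,1/2)$.

In Chamberlain and Rothschild (1983), errors are idiosyncratic if they vanish in mean square from every well diversified portfolio. We ask only that they vanish in probability. Call the errors *diversifiable* if

$$
\lim_{x\to\infty}\ \sup_{T,\,t}\ \sup_{\|a\|=1}P(|a'e_t|>x)=0. \tag{3}
$$

Three examples show the scope of this condition.

1. *Common volatility.* Let $e_t=\omega_tz_t$, where $\|Ez_tz_t'\|$ is bounded and the scalar $\omega_t$ is uniformly bounded in probability. Then (3) holds, whatever the dependence between $\omega_t$ and $z_t$. This includes multivariate Cauchy errors. The case $\omega_t=1$ is the Chamberlain–Rothschild condition with nothing added.

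2. *Linear dynamics.* Let $e_t=\sum_{k\ge0}\Psi_k\xi_{t-k}$, where $\|\Psi_k\|$ decays geometrically. Suppose the $\xi_t$ are independent and $E|a'\xi_t|^p\le M$ for all unit vectors $a$ and some $p>0$. Then (3) holds, and so does Proposition 2(b) below with a geometric rate.

3. *Independent entries with infinite variance.* These do not satisfy (3), because the combination with weights $N^{-1/2}$ is not bounded in probability. If $e_t/c_N$ satisfies our assumptions, the results apply to $X/c_N$, and the required strength is multiplied by $c_N^2$.

We need three more pieces of notation. First, let $\phi(y)=\min(|y|,1)$, and measure the size of a random vector $Y$ by

$$
\langle Y\rangle=\sup_{\|a\|\le1}\{E\phi(a'Y)^2\}^{1/2}\ \le 1 .
$$

Second, let $d(Z,c)$ be the least number of rows that must be deleted from $Z$ to leave a matrix of norm at most $c$. Third, let $\beta(\mathcal F,\mathcal G)$ be the total variation distance between the joint law of two $\sigma$-fields and the product of their marginal laws. The absolute regularity coefficients of a process $y$ are

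$$
\beta_y(m)=\max_t\beta\big(\sigma(y_s:s\le t),\ \sigma(y_s:s\ge t+m)\big).
$$

**Assumption A: Factors**

Let $\nu$ be the minimum of $\lambda_{\min}(F_S'F_S/n)$ over all sets $S$ that lie in one block and have $|S|\ge(1-2\alpha)n$. Then $1/\nu=O_p(1)$.

**Assumption B: Loadings**

$\Lambda$ is nonrandom with rank $r\le n$. We write $\mu=\lambda_{\min}(\Lambda'\Lambda)$. When $r=0$ we set $\mu=\infty$ and $\nu=1$.

**Assumption C: Errors**

There is a sequence $\theta\in[0,1]$ with the following property. For every $\eta>0$ there is an $x<\infty$ such that, for all large $T$, we can write

$$
e_t=u_t+v_t,\qquad u_t=\sum_{j=0}^Ju_t^j,
$$

and choose integers $1\le m_j\le n$ for which

1. $\sum_j\max_t\langle\sqrt{m_j}\,u_t^j/x\rangle\le\eta$;
2. $\beta_u(n)+\sum_j\beta_{u^j}(m_j)\le\eta$;
3. $E\,d\big(v,\ \theta x(\sqrt N+\sqrt T)\big)\le\eta n$.

For a given $T$, we call the existence of such a decomposition condition $C(\eta,x,\theta)$.

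**Assumption D: Corrupted periods**

Each block contains at most $\pi n$ elements of $\mathcal O$, for a constant $\pi<\alpha$. The set $\mathcal O$ and the values $X_t$, $t\in\mathcal O$, may depend on $F$ and $e$ in any way.

Assumption A says that no factor is confined to a short episode. Assumption B puts no upper bound on the loadings, so strong and weak factors may be mixed. In Assumption C, $u^j$ is a component whose memory has length about $m_j$. The remainder $v$ may have any dependence, and $\theta$ is its size. Nothing is assumed about the dependence between the factors and the errors. The next two propositions give primitive conditions.

**Proposition 1** *Assumption A holds in either of the following cases.*

*(a) $F_t$ is a fixed stationary ergodic process with $P(b'F_t=0)<1-2\alpha$ for every $b\ne0$.*

*(b) The $F_t$ are i.i.d., $r=o(T)$, and $P(|b'F_t|\ge c)\ge2\alpha+c$ for a constant $c>0$ and all unit vectors $b$.*

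**Proposition 2** *Assumption C holds in each of the following cases, where $M$, $\bar\beta$ and $\delta$ do not depend on $T$.*

*(a) The errors are diversifiable and $\beta_e(m)\le\bar\beta(m)$ with $\bar\beta(m)\to0$. Here $\theta=0$.*

*(b) There are independent random elements $\xi_s$, and for each integer $m\ge1$ there are functions $e_t^{[m]}$ of $\{\xi_s:|s-t|<m\}$, such that for some $p\in(0,2]$ and all unit vectors $a$,*

$$
E|a'e_t|^p\le M,\qquad E|a'(e_t-e_t^{[m]})|^p\le\delta(m)^p .
$$

*The function $\delta$ is nonincreasing on $(0,\infty)$ and $\sum_{j\ge0}\{2^{j/2}\delta(2^j)\}^{p/2}<\infty$. Here $\theta=\min\{1,\sqrt T\,\delta(T/18)\}$.*

*(c) $\|e\|=O_p(\sqrt N+\sqrt T)$. Here $\theta=1$.*

Case (b) is near-epoch dependence with the size $-1/2$ familiar from McLeish (1975), imposed on each portfolio and with an arbitrarily small moment. If $\delta(m)\asymp m^{-1/2-\kappa}$ with $\kappa>0$, then $\theta\asymp T^{-\kappa}$. The elliptical model with strong factors of Cen, Yan and Cho (2026) falls under Propositions 1(b) and 2(a) once each $X_t$ is rescaled to length $\sqrt N$, which removes the radial variable.

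## 3 Estimating the strength of the common factors

Principal components use the matrix $XX'$, which has two drawbacks. Its diagonal contains the terms $\|e_t\|^2$, whose variation over time can be of order $N$ even with light tails. Also, one extreme period is enough to create a large eigenvalue. We avoid the first problem by multiplying only observations from different blocks, and the second by trimming. Define

$$
s_k=\min_{S_1,S_2}\ \frac{\sigma_k(X_{S_1}X_{S_2}')}{nN},\qquad k\ge1, \tag{4}
$$

where $S_h$ ranges over the subsets of $\mathcal T_h$ with at least $(1-\alpha)n$ elements. Then $s_1\ge s_2\ge\cdots$. Let

$$
\rho=1+\sqrt{\frac NT}+\theta\,\frac NT .
$$

**Theorem 1** *There is an absolute constant $K$ with the following properties. Under Assumptions B and D and condition $C(\eta,x,\theta)$, with probability at least $1-K\eta/(\alpha-\pi)$,*

$$
Ns_{r+1}\le Kx^2\rho\qquad\text{and, if } r\ge1,\qquad Ns_r\ge\tfrac12\nu\mu-Kx^2\rho . \tag{5}
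$$

*If Assumptions B and D hold, the $e_t$ are independent over time, and $\max_t\langle e_t/x\rangle\le(\alpha-\pi)/K$, then (5) holds with $\theta=0$ with probability at least $1-5\exp\{-(\alpha-\pi)^2T/K\}$.*

The bounds depend neither on $r$ nor on the strongest factor. For independent errors the failure probability is exponentially small although no moment need exist.

The rate arises as follows. After trimming, the errors in the second block form a matrix of norm about $\sqrt N+\sqrt T$. They span a space of dimension at most $n$, which is nearly independent of the first block. The errors in the first block enter the cross-product only through their projection on that space. After trimming, this projection has norm about $\sqrt T$, however large $N$ is. The product is therefore of order $T+\sqrt{NT}$, compared with $T+N$ for $ee'$ under light tails.

## 4 Estimating the number of factors

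The sum of squared residuals from $k$ principal components is the sum of the eigenvalues of $XX'$ beyond the $k$th. By analogy, let

$$
V(k)=\sum_{j=k+1}^ns_j,\qquad IC(k)=V(k)+k\,g(N,T),
$$

and let $\widehat k$ be the smallest minimizer of $IC(k)$ over $0\le k\le n$. No prior bound on $r$ is used.

**Theorem 2** *Let Assumptions A–D hold. If (i) $Ng(N,T)/\mu\to0$ and (ii) $Ng(N,T)/\rho\to\infty$, then $P(\widehat k=r)\to1$.*

Conditions (i) and (ii) restate (1). A penalty satisfying both exists exactly when $\mu/\rho\to\infty$. When $\theta=0$ and $N=T^3$, for instance, the weakest factor need only have strength of larger order than $N^{1/3}$, whereas the condition $\mu\gg N/T$ asks for more than $N^{2/3}$.

The setting of Bai and Ng (2002) is a special case. Take $\mu\asymp N$, $\mathcal O=\emptyset$ and $\|e\|=O_p(\sqrt N+\sqrt T)$. Then $\theta=1$ and $\rho/N\asymp1/\min(N,T)$, so (i) and (ii) are their conditions. On the event $\|e\|\le x(\sqrt N+\sqrt T)$ the proof deletes no period, so here $\alpha$ may tend to zero at any rate. With such an $\alpha$, their conditions on the factors imply Assumption A. Indeed, the averages of $F_tF_t'$ over both blocks converge to a positive definite limit, and trimming changes them by at most $(2\alpha n^{-1}\sum_t\|F_t\|^4)^{1/2}=o_p(1)$.

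The penalty may be multiplied by any statistic $\widehat\sigma^2$ that is bounded and bounded away from zero in probability. The median of $\|X_t\|^2/N$ will serve when it is of order one. With $\min(N,T)\to\infty$, two specific choices are

$$
g_1=\widehat\sigma^2\Big(\frac1N+\frac1T\Big)\ln\min(N,T),\qquad
g_2=\widehat\sigma^2\Big(\frac1N+\frac1{\sqrt{NT}}\Big)\ln\min(N,T).
$$

The first is the $PC_{p2}$ penalty of Bai and Ng, and it satisfies (ii) for every $\theta$. The second satisfies (ii) when $\theta=O(\sqrt{T/N})$. It then finds all factors if $\mu\gg(1+\sqrt{N/T})\ln\min(N,T)$.

The minimum in (4) is over exponentially many sets, but it need not be computed. Let $G=X_{\mathcal T_1}X_{\mathcal T_2}'/(nN)$. Given weights $w_t\in[0,1]$ for the periods in the two blocks, let $G(w)$ have entries $\sqrt{w_sw_t}\,G_{st}$. To examine a candidate $k$, start with all weights equal to one and repeat the following steps.

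1. If $\sum_t(1-w_t)>\alpha n/2$, reject $k$ and stop.
2. If $\sigma_{k+1}(G(w))\le g(N,T)$, accept $k$ and stop.
3. Let $U$ and $\widetilde U$ hold the first $k+1$ left and right singular vectors of $G(w)$. Let $\ell_t$ be the squared length of row $t$ of $U$ for $t\in\mathcal T_1$, and of $\widetilde U$ for $t\in\mathcal T_2$. Replace each $w_t$ by $w_t-\tau\ell_t$, where $\tau=\min\{w_t/\ell_t:\ell_t>0\}$.

Let $\widetilde k$ be the first of $k=0,1,\dots,n$ to be accepted.

**Theorem 3** *Each candidate requires at most $n$ singular value decompositions of an $n\times n$ matrix. Suppose that the conditions of Theorem 2 hold, and that $r\le\bar r$ for a constant $\bar r$ with $32(\bar r+1)\pi<\alpha$. Then $P(\widetilde k=r)\to1$.*

The algorithm does not use $\bar r$. Without corrupted periods, the only additional requirement is that $r$ be bounded.

## 5 Limits to estimation

The first result of this section shows that each of the three terms in $\rho$ is needed.

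**Theorem 4** *Let $N$, $\theta\in[0,1]$ and $\mu^*>0$ be sequences with $\mu^*=O(\rho)$. For every estimator $\widehat r$ there is a sequence of models satisfying Assumptions A–D with this $\theta$, with sub-Gaussian errors, $\mathcal O=\emptyset$, $r\le1$ and $\mu\ge\mu^*$, along which*

$$
\liminf P(\widehat r\ne r)\ge\tfrac13 .
$$

*If $\theta=0$, the errors can be taken i.i.d. over time.*

Together, Theorems 2 and 4 show that an estimator consistent for all models satisfying Assumptions A–D with $\mu\ge\mu^*$ exists if and only if $\mu^*/\rho\to\infty$. Heavy tails and corrupted periods therefore have no effect on the order of the threshold. The limit of one half on the corrupted fraction cannot be raised either. A panel in which half of each block follows a model with one factor, and the other half a model with none, is compatible with both.

The second result explains why the least squares criterion cannot be repaired by changing its penalty. Let $b>0$, let the $\varepsilon_{it}$ be i.i.d. $N(0,1)$, and consider two designs whose ingredients are mutually independent.

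- Under $P_1$, $X_{it}=\lambda_if_t+\varepsilon_{it}$. The $f_t$ are i.i.d. random signs and the $\lambda_i$ are i.i.d. $N(0,b/T)$. There is one factor, with strength about $Nb/T$ when $N$ is large.
- Under $P_0$, $X_{it}=\omega_t\varepsilon_{it}$. The $\omega_t>0$ are i.i.d., with $\omega_t^2=1+b$ with probability $1/T$ and $\omega_t^2=1$ otherwise. There is no factor.

**Theorem 5** *If $\widehat r$ depends on the data only through $X'X$, then $P_0(\widehat r=1)\ge\frac13P_1(\widehat r=1)$ for all $N$, $T$ and $b$.*

For $p\ge2$ and $b=T^{2/p}$, the errors under $P_0$ are i.i.d. over time and their unit-length combinations have bounded $p$th moments. Thus $p$ moments do not allow such an estimator to be consistent at strength $NT^{2/p-1}$. With $p=2$ it fails even for strong factors. With $b=1$ the errors are sub-Gaussian, and it still fails at strength $N/T$. In contrast, Theorems 2 and 3 apply to both designs, conditionally on the loadings, whenever $b\le T$ and $Nb/T\gg1+\sqrt{N/T}$.[^2]

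[^2]: Demeaning the series does not help. The same proof applies if $f$ is a fixed vector that sums to zero with $\|f\|^2=T$, and the variance of $\lambda_i$ is multiplied by $1-1/T$.

## 6 Concluding Remarks

Under weak serial dependence, and with factors that are not confined to short episodes, the number of factors can be recovered if the errors are diversifiable in probability. The order of the factor strength required is the same as with light tails and clean data.

The results have limits. They determine rates and not constants, so they do not replace the sharp random matrix thresholds available for special error structures. The criterion leaves out the middle third of the sample, and we have not studied its finite sample performance by simulation. The guarantee for the algorithm is restricted to bounded $r$ and a small corrupted fraction. Finally, corruption is measured in whole periods. Outliers scattered over the cells of most periods call for a different method.

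## Appendix

For a matrix $Z$ with rows $z_t'$, let

$$
\Phi(Z)=\sup_{\|a\|\le1}\sum_t\phi(a'z_t).
$$

Changing one row changes $\Phi$ by at most one. By Lemma 1(i) below, $\Phi(Z_1+Z_2)\le\Phi(Z_1)+\Phi(Z_2)$. Also, $\Phi$ of a matrix is at most the sum of $\Phi$ over the groups in any partition of its rows.

We use three standard results.

- *Symmetrization and contraction* (Ledoux and Talagrand, 1991, Chapters 4 and 6). For independent integrable vectors $y_t$ and independent random signs $\epsilon_t$,
$$E\sup_{\|a\|\le1}\sum_t\{\phi(a'y_t)-E\phi(a'y_t)\}\le2E\Big\|\sum_t\epsilon_ty_t\Big\|.$$
- *Coupling* (Berbee, 1979, applied successively). Given random vectors $y_1,y_2,\dots$, an enlarged probability space carries independent $y_t^*$, each distributed as $y_t$, with $P(y_t^*\ne y_t)\le\beta(\sigma(y_s:s<t),\sigma(y_t))$.
- *Bounded differences* (McDiarmid, 1989). If a function of $n$ independent arguments changes by at most one when any one argument changes, it exceeds its mean by $cn$ with probability at most $\exp(-2c^2n)$.

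**Lemma 1**

*(i) For real $y,z$, we have $\phi(y+z)\le\phi(y)+\phi(z)$ and $\phi(y)\phi(z)\le\phi(yz)\le\max(1,|z|)\phi(y)$.*

*(ii) If $\zeta\sim N(0,\Omega)$ and $z$ is a fixed vector, then $E\phi(\zeta'z)^2\ge\frac12\min(z'\Omega z,1)$.*

*(iii) If $B$ is nonrandom and $\|B\|\le1$, then $\langle B'Y\rangle\le\langle Y\rangle$.*

*(iv) If $Y$ takes values in $\mathbb R^q$, then $E\phi(\|Y\|/\sqrt q)^2\le4\langle Y\rangle^2$.*

**Proof** Parts (i) and (iii) follow from the definitions. For (ii), write $\zeta'z$ as $(z'\Omega z)^{1/2}$ times a standard normal variable $\zeta_0$. Then use (i) and $E\min(\zeta_0^2,1)=0.516\ldots>1/2$. For (iv), take $\zeta\sim N(0,I_q/q)$ independent of $Y$. Applying (ii) given $Y$, and then (i) given $\zeta$,

$$
\tfrac12E\phi(\|Y\|/\sqrt q)^2\le E\phi(\zeta'Y)^2\le E\max(1,\|\zeta\|^2)\,\langle Y\rangle^2\le2\langle Y\rangle^2 .\qquad\square
$$

The next lemma turns a bound for each direction into a single set of rows that works for all directions.

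**Lemma 2** *For any matrix $Z$ with $n$ rows, $d(Z,\sqrt{2n})\le6\Phi(Z)$.*

**Proof** Let $w$ range over $[0,1]^n$ and $\Omega$ over the positive semidefinite matrices of trace one. The function $\sum_t(w_tz_t'\Omega z_t+1-w_t)$ is affine in each argument, and both sets are convex and compact. By the minimax theorem,

$$
m^*:=\min_w\Big\{\Big\|\sum_tw_tz_tz_t'\Big\|+\sum_t(1-w_t)\Big\}=\max_\Omega\sum_t\min(z_t'\Omega z_t,1).
$$

Clearly $m^*\le n$. For $\zeta\sim N(0,\Omega)$, Lemma 1(i)–(ii) and $\phi^2\le\phi$ give

$$
\sum_t\min(z_t'\Omega z_t,1)\le2E\sum_t\phi(\zeta'z_t)\le2E\max(1,\|\zeta\|)\,\Phi(Z)\le2\sqrt2\,\Phi(Z).
$$

Hence $m^*\le3\Phi(Z)$. Take a minimizing $w$ and delete the rows with $w_t<1/2$. There are at most $2m^*\le6\Phi(Z)$ of them. The remaining matrix has squared norm at most $2m^*\le2n$. $\square$

**Lemma 3** *Suppose that $C(\eta,x,\theta)$ holds. Let $\mathcal T$ be either block, let $B$ be a nonrandom $N\times q$ matrix with $\|B\|\le1$, and put $c=x(1+\sqrt{q/n})$. Then*

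$$
E\Phi(u_{\mathcal T}B/c)\le19\eta n,\qquad E\,d\big(u_{\mathcal T}B,\ \sqrt2\,x(\sqrt n+\sqrt q)\big)\le114\eta n .
$$

**Proof** First consider a matrix $Y$ with at most $\ell$ independent rows $y_t'$, where $y_t\in\mathbb R^q$ and

$$
\big\langle\max(1,\sqrt{q/\ell})\,y_t\big\rangle\le b\le1 .
$$

Let $\bar y_t=y_t1(\|y_t\|\le\sqrt\ell)$. Lemma 1(iv), applied to $\sqrt{q/\ell}\,y_t$, gives $E\phi(\|y_t\|/\sqrt\ell)^2\le4b^2$. Therefore

$$
P(\bar y_t\ne y_t)\le4b^2,\qquad E\|\bar y_t\|^2\le4\ell b^2 .
$$

Also $E\phi(a'\bar y_t)\le b$ for $\|a\|\le1$. By symmetrization and contraction,

$$
E\Phi(Y)\le4\ell b^2+\ell b+2\Big(\sum_tE\|\bar y_t\|^2\Big)^{1/2}\le9\ell b. \tag{6}
$$

Now fix $j$ and let $y_t=B'u_t^j/c$. Split the block into its $m_j$ residue classes modulo $m_j$. Each class has at most $\ell=\lceil n/m_j\rceil$ elements, and $n\le m_j\ell\le2n$. Thus

$$
\max(1,\sqrt{q/\ell})\le\sqrt{m_j}\,(1+\sqrt{q/n}).
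$$

By Lemma 1(iii), we may take $b=b_j:=\max_t\langle\sqrt{m_j}\,u_t^j/x\rangle$.

Couple each class with an independent sequence. Each row is changed with probability at most $\beta_{u^j}(m_j)$. Applying (6) to each class and adding,

$$
E\Phi(u^j_{\mathcal T}B/c)\le n\beta_{u^j}(m_j)+18nb_j .
$$

Summing over $j$ and using C1 and C2 proves the first bound. The second follows from Lemma 2, because $c\sqrt{2n}=\sqrt2\,x(\sqrt n+\sqrt q)$. $\square$

Let $Q$ be an $N\times r$ matrix whose orthonormal columns span those of $\Lambda$, and let $\Pi=I_N-QQ'$. Terms involving $Q$ are absent when $r=0$.

**Lemma 4** *Suppose that Assumption B and $C(\eta,x,\theta)$ hold. There are random sets $I_h\subset\mathcal T_h$, $h=1,2$, such that*

$$
\|e_{I_h}Q\|^2\le48x^2n\rho,\qquad\|e_{I_1}\Pi e_{I_2}'\|\le48x^2n\rho, \tag{7}
$$

*and the number $D=2n-|I_1|-|I_2|$ of deleted periods satisfies $ED\le572\eta n$.*

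*If the $e_t$ are independent over time and $\max_t\langle e_t/x\rangle\le\gamma/1140$, then (7) holds with $\theta=0$ for sets satisfying $P(D>\gamma n)\le5\exp(-\gamma^2n/1800)$.*

**Proof** Put $L=\sqrt N+\sqrt T$ and $Y=u_{\mathcal T_2}\Pi$. Define the $N\times n$ matrix

$$
B^*=Y'\{(YY')^+\}^{1/2},
$$

where $+$ denotes the Moore–Penrose inverse. It is a function of $u_{\mathcal T_2}$ alone, and it satisfies $\|B^*\|\le1$ and $B^*B^{*\prime}Y'=Y'$.

We obtain $I_1$ and $I_2$ by deleting the union of six sets of periods, each as small as possible, so that

$$
\|u_{I_h}\|\le\sqrt2\,xL,\qquad\|u_{I_h}Q\|\le2x\sqrt T,\qquad\|u_{I_1}B^*\|\le2x\sqrt T,\qquad\|v_{I_1\cup I_2}\|\le\theta xL, \tag{8}
$$

for $h=1,2$. Note that $\sqrt2(\sqrt n+\sqrt q)\le2\sqrt T$ when $q\le n$. Lemma 3 with $B=I_N$ and $B=Q$ shows that each of the four sets needed for the first two inequalities has expected size at most $114\eta n$.

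If $u_{\mathcal T_1}$ and $u_{\mathcal T_2}$ were independent, the same bound would hold for the fifth set, by conditioning on $u_{\mathcal T_2}$ and applying Lemma 3 with $q=n$. Their joint law is within $\beta_u(n)\le\eta$ of the product law in total variation, and the size of the set lies in $[0,n]$. Its expected size is therefore at most $115\eta n$. By C3, the sixth set has expected size at most $\eta n$. Hence $ED\le572\eta n$.

We now verify (7). Since $u_{I_1}\Pi u_{I_2}'=(u_{I_1}B^*)B^{*\prime}Y_{I_2}'$ and $\|Y_{I_2}\|\le\|u_{I_2}\|$, (8) gives

$$
\|u_{I_1}\Pi u_{I_2}'\|\le2\sqrt2\,x^2\sqrt T\,L .
$$

The three terms of $e_{I_1}\Pi e_{I_2}'$ that involve $v$ have total norm at most $(2\sqrt2\,\theta+\theta^2)x^2L^2\le4\theta x^2L^2$. Also,

$$
\|e_{I_h}Q\|^2\le(2x\sqrt T+\theta xL)^2\le8x^2T+2\theta x^2L^2 .
$$

Because $T\le\sqrt T\,L\le T\rho$ and $\theta L^2\le2T\rho$, both quantities in (7) are at most $12x^2T\rho\le48x^2n\rho$.

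For the last assertion, $C(\gamma/1140,x,0)$ holds with $J=0$, $m_0=1$ and $v=0$. By Lemma 2, each of the first five sets has size at most $6\Phi(Z)$, where $Z$ is the corresponding matrix $u_{\mathcal T}B/c$ of Lemma 3. The rows of $Z$ are independent and $E\Phi(Z)\le\gamma n/60$; for the fifth set both statements hold given $u_{\mathcal T_2}$. By the bounded differences inequality, $P\{\Phi(Z)>\gamma n/30\}\le\exp(-\gamma^2n/1800)$. A union bound completes the proof. $\square$

**Proof of Theorem 1** Let $\gamma=\alpha-\pi$. By Lemma 4 and Markov's inequality, the event $D\le\gamma n$ has the probability stated in each part of the theorem, for $K$ large enough. We work on this event. The set $I_h^*=I_h\setminus\mathcal O$ then omits at most $\alpha n$ periods of $\mathcal T_h$.

For any sets $R_h\subset I_h^*$ we have $X_{R_h}\Pi=e_{R_h}\Pi$, and so

$$
X_{R_1}X_{R_2}'=(X_{R_1}Q)(X_{R_2}Q)'+e_{R_1}\Pi e_{R_2}' . \tag{9}
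$$

The first term has rank at most $r$. By (7), the second has norm at most $48x^2n\rho$. Taking $R_h=I_h^*$,

$$
\sigma_{r+1}(X_{I_1^*}X_{I_2^*}')\le48x^2n\rho. \tag{10}
$$

These sets are admissible in (4), so $Ns_{r+1}\le48x^2\rho$.

Now let $r\ge1$ and let $S_1,S_2$ be any admissible sets. Put $R_h=S_h\cap I_h^*$, so that $|R_h|\ge(1-2\alpha)n$. The $r\times r$ matrix $\Lambda'Q$ has smallest singular value $\sqrt\mu$. From $X_{R_h}Q=F_{R_h}\Lambda'Q+e_{R_h}Q$ and (7),

$$
\sigma_r(X_{R_h}Q)\ge\sqrt{n\nu\mu}-\sqrt{48x^2n\rho}.
$$

For matrices with $r$ columns, $\sigma_r(Z_1Z_2')\ge\sigma_r(Z_1)\sigma_r(Z_2)$. For $y,z\ge0$, $\{\max(y-z,0)\}^2\ge y^2/2-z^2$. Deleting rows or columns cannot increase a singular value. Hence (9) gives

$$
\sigma_r(X_{S_1}X_{S_2}')\ge\sigma_r(X_{R_1}X_{R_2}')\ge\tfrac12n\nu\mu-96x^2n\rho .
$$

Minimizing over $S_1$ and $S_2$ proves (5). $\square$

**Proof of Theorem 2** Write $g=g(N,T)$. The differences $IC(k)-IC(k-1)=g-s_k$ are nondecreasing in $k$. Thus $\widehat k$ is the number of indices $k$ with $s_k>g$.

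Fix $\eta>0$ and take $x$ from Assumption C. By (ii), $Kx^2\rho<Ng$ for large $T$. By (i) and Assumption A, $P(\nu\mu>6Ng)\to1$. Theorem 1 then shows that

$$
s_{r+1}<g\qquad\text{and, if } r\ge1,\qquad s_r>2g, \tag{11}
$$

except on an event of probability at most $K\eta/(\alpha-\pi)+o(1)$. Since $\eta$ is arbitrary, (11) holds with probability tending to one, and it implies $\widehat k=r$. The argument is unchanged if $g$ is multiplied by a statistic that is bounded and bounded away from zero in probability. $\square$

Theorem 3 rests on the following deterministic fact.

**Lemma 5** *Let $H$ have rows indexed by $\mathcal T_1$ and columns by $\mathcal T_2$, with $\sigma:=\sigma_{k+1}(H)>0$. Define $U$, $\widetilde U$ and $\ell_t$ from $H$ as in step 3. Let $H^*$ be the submatrix with rows $R_1$ and columns $R_2$. If $\sum_{t\notin R_1\cup R_2}\ell_t\le1/4$, then $\sigma_{k+1}(H^*)\ge5\sigma/16$.*

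**Proof** Write $H=U\Sigma\widetilde U'+\Delta$, where $\Sigma$ is diagonal with entries at least $\sigma$, $\|\Delta\|\le\sigma$, $U'\Delta=0$ and $\Delta\widetilde U=0$. Let $\Pi_h$ be the coordinate projection on $R_h$. By hypothesis, $\|(I-\Pi_1)U\|\le1/2$ and $\|(I-\Pi_2)\widetilde U\|\le1/2$. The orthogonality relations give

$$
U'\Pi_1H\Pi_2\widetilde U=(U'\Pi_1U)\,\Sigma\,(\widetilde U'\Pi_2\widetilde U)+U'(I-\Pi_1)\Delta(I-\Pi_2)\widetilde U .
$$

The first term is a square matrix of order $k+1$ with smallest singular value at least $(3/4)^2\sigma$. The second has norm at most $\sigma/4$. Hence $\sigma_{k+1}(H^*)=\sigma_{k+1}(\Pi_1H\Pi_2)\ge(9/16-1/4)\sigma$. $\square$

**Proof of Theorem 3** In step 3 the singular values used are positive, so $\ell_t=0$ whenever $w_t=0$. Thus $\tau>0$, the weights stay in $[0,1]$, and each pass sets at least one more weight to zero. By step 1 there are at most $\alpha n/2+1\le n$ decompositions.

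Let

$$
\gamma=\frac{\alpha}{16(\bar r+1)}-2\pi>0 .
$$

Fix $\eta>0$ and take $x$ from Assumption C. By Lemma 4 and the proof of Theorem 2, both $D\le\gamma n$ and (11) hold except on an event of probability at most $572\eta/\gamma+o(1)$. We show that, for large $T$, they imply $\widetilde k=r$. This suffices because $\eta$ is arbitrary.

Suppose that some $k<r$ is accepted with weights $w$. By step 1, at most $\alpha n$ weights are below $1/2$. The sets $S_h=\{t\in\mathcal T_h:w_t\ge1/2\}$ are therefore admissible in (4), and

$$
s_r\le s_{k+1}\le2\sigma_{k+1}(G(w))\le2g .
$$

This contradicts (11).

Now consider $k=r$. Let $\mathcal B$ be the set of periods in the two blocks that lie outside $I_1^*\cup I_2^*$. Then

$$
|\mathcal B|\le(\gamma+2\pi)n\le\frac{\alpha n}{16(r+1)} .
$$

The weights are at most one. So by (10) and (ii), for large $T$ and every $w$, the submatrix of $G(w)$ with rows $I_1^*$ and columns $I_2^*$ has $(r+1)$th singular value at most $48x^2\rho/N\le g/4$.

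Whenever step 3 is reached, $\sigma_{r+1}(G(w))>g$. Lemma 5 then forces $\sum_{t\in\mathcal B}\ell_t>1/4$, while $\sum_t\ell_t=2(r+1)$. At every pass, at least a fraction $1/\{8(r+1)\}$ of the weight removed thus comes from $\mathcal B$. It follows that at all times

$$
\sum_t(1-w_t)\le8(r+1)\sum_{t\in\mathcal B}(1-w_t)\le8(r+1)|\mathcal B|\le\alpha n/2 .
$$

So $r$ is never rejected. Since the iteration stops, $r$ is accepted. $\square$

**Proof of Theorem 4** Choose a constant $M$ such that $\mu^*\le M\max\{1,\sqrt{N/T},\theta N/T\}$. Let $\varepsilon$ be a $T\times N$ matrix of i.i.d. $N(0,\omega^2)$ variables, with $\omega^2=10M$. The one-factor models will be

$$
X=f\lambda'+\varepsilon,
$$

where $f\in\{-1,1\}^T$ is independent of $\varepsilon$. They satisfy Assumption A with $\nu\ge1-2\alpha$. For each $T$ we construct a model with no factors, according to which term attains the maximum.

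*Case 1: $\mu^*\le M$.* Let $f$ have i.i.d. random signs and fix $\lambda$ with $\|\lambda\|^2=\mu^*$. The same data form a model with no factors and errors $\lambda f_t+\varepsilon_t$. These errors are i.i.d. over time, with covariance of norm at most $11M$. The two laws coincide.

*Case 2: $\mu^*\le M\sqrt{N/T}$.* The model with no factors is $X=\varepsilon$. In the one-factor model let $\lambda=\sqrt{\mu^*/N}\,z$, where $f$ and $z$ have i.i.d. random signs. Put $c=\mu^*/(N\omega^2)$, so that $c^2NT\le0.01$. Let $(\tilde f,\tilde z)$ be an independent copy of $(f,z)$. The $\chi^2$ divergence of the mixture from the law of $\varepsilon$ satisfies

$$
1+\chi^2=E\exp\{c\,(f'\tilde f)(z'\tilde z)\}\le E\exp\{c^2N(f'\tilde f)^2/2\}\le(1-c^2NT)^{-1/2}.
$$

The first inequality uses $\cosh y\le\exp(y^2/2)$. The second uses the same bound after writing $\exp(y^2/2)=E\exp(y\zeta_0)$ with $\zeta_0$ standard normal. The total variation distance is at most $\frac12\sqrt{\chi^2}<0.04$.

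*Case 3: $\mu^*\le M\theta N/T$ and $\theta N/T\ge1$.* Here $N\ge T$. Fix $f$ and draw the $\lambda_i$ i.i.d. $N(0,2\mu^*/N)$. By Chebyshev's inequality, $P(\|\lambda\|^2<\mu^*)\le8/N$. Under the mixture, the columns of $X$ are i.i.d. normal with mean zero and covariance $\omega^2I_T+(2\mu^*/N)ff'$.

Define $c\ge0$ by $(1+c)^2=1+2\mu^*T/(N\omega^2)$. Then $c\le\mu^*T/(N\omega^2)\le\theta$. The model with no factors and errors

$$
e=\varepsilon+v,\qquad v=c\,ff'\varepsilon/T,
$$

has exactly the same law as the mixture. Since $E\|v\|^2=c^2\omega^2N$, the left side of C3 is at most $T\omega^2/x^2$.[^3]

In all of these models, $u$ is independent over time and $\langle u_t/x\rangle\le\sqrt{11M}/x$. Assumption C therefore holds, with $J=0$ and $m_0=1$, along any sequence chosen from them. Case 3 does not occur if $\theta=0$.

Let $P^0$ denote the model with no factors and $P^\lambda$ the one-factor model with loadings $\lambda$. In every case,

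$$
P^0(\widehat r\ne0)+\sup_{\|\lambda\|^2\ge\mu^*}P^\lambda(\widehat r\ne1)\ge0.96-8/T .
$$

For each large $T$, one of these models thus has error probability above $1/3$. Choosing that model gives the required sequence. $\square$

[^3]: If $\theta=T^{-\kappa}$, these errors satisfy the conditions of Proposition 2(b) with $p=2$ and $\delta(m)=\omega m^{-1/2-\kappa}$. Take $e_t^{[m]}=\varepsilon_t$ for $m<T$ and $e_t^{[m]}=e_t$ otherwise. The rate is therefore sharp within the near-epoch dependent class.

**Proof of Theorem 5** Under $P_1$ and given $f$, the columns of $X$ are i.i.d. $N(0,\,I_T+b\,ff'/T)$. Under $P_0$, the event that exactly one $\omega_t$ exceeds one has probability $(1-1/T)^{T-1}>1/3$. Given this event and the period concerned, the columns are i.i.d. $N(0,\,I_T+b\,\iota\iota')$, where $\iota$ is a coordinate vector.

Both $f/\sqrt T$ and $\iota$ have unit length, so an orthogonal matrix maps one to the other. Multiplying $X$ on the left by that matrix leaves $X'X$ unchanged. Hence, given the event, $X'X$ has the same law under $P_0$ as it has under $P_1$. $\square$

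**Proof of Proposition 1** (a) The function $b\mapsto E\phi(b'F_t/c)$ is continuous on the unit sphere. As $c\downarrow0$, it increases to $P(b'F_t\ne0)>2\alpha$. By compactness there are $c,c'>0$ for which it is at least $2\alpha+2c'$ on the whole sphere.

The summands $\phi(b'F_t/c)$ are bounded and continuous in $b$, so the ergodic theorem holds uniformly on the sphere. With probability tending to one, their average over each block is then at least $2\alpha+c'$ for every $b$. Deleting at most $2\alpha n$ periods leaves $n^{-1}\sum_{t\in S}|b'F_t|\ge cc'$. The Cauchy–Schwarz inequality gives $\nu\ge(cc')^2$.

(b) The sets $\{z:|b'z|\ge c\}$ are unions of two half-spaces, so they form a class of Vapnik–Chervonenkis dimension $O(r)$. Their empirical frequencies in a block are uniformly within $O_p(\sqrt{r/n})$ of their probabilities (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). With probability tending to one, for every unit $b$, at least $cn/2$ periods with $|b'F_t|\ge c$ survive any deletion of at most $2\alpha n$ periods. Hence $\nu\ge c^3/2$. $\square$

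**Proof of Proposition 2** (a) Take $v=0$, $J=0$ and $u^0=e$. Choose $m_0$ with $2\bar\beta(m_0)\le\eta$, which gives C2 once $n\ge m_0$. For $y>0$,

$$
\langle e_t/y\rangle^2\le\sup_{\|a\|=1}P(|a'e_t|>\sqrt y)+1/y .
$$

By (3), C1 holds when $x$ is large.

(b) Let $J$ be the largest integer with $2^{J+1}\le n$, so that $2^J>n/4\ge T/18$. Put $m_j=2^{j+1}$ and

$$
u_t^0=e_t^{[1]},\qquad u_t^j=e_t^{[2^j]}-e_t^{[2^{j-1}]}\quad(1\le j\le J),\qquad v_t=e_t-e_t^{[2^J]} .
$$

The vector $u_t^j$ depends only on the $\xi_s$ with $|s-t|<2^j$, and $u_t=e_t^{[2^J]}$. All the coefficients in C2 are therefore zero.

For unit $a$, we have $E|a'u_t^0|^p\le2M+2\delta(1)^p$, and $E|a'u_t^j|^p\le4\delta(2^{j-1})^p$ for $j\ge1$. Since $\phi(y)^2\le|y|^p$, the summability condition bounds the sum in C1 by a constant times $x^{-p/2}$.

It remains to check C3. We have $\sqrt T\,\delta(2^J)\le\sqrt T\,\delta(T/18)$, and also $\sqrt T\,\delta(2^J)\le\sqrt{18}\,2^{J/2}\delta(2^J)$, which is bounded. So $\sqrt T\,\delta(2^J)\le M'\theta$ for a constant $M'$. If $\theta=0$, then $v=0$ almost surely. Otherwise Lemma 1(iv) gives

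$$
P\big(\|v_t\|>\theta x\sqrt{N/T}\big)\le4\big\langle\sqrt T\,v_t/(\theta x)\big\rangle^2\le4(M'/x)^p .
$$

Deleting the rows for which this event occurs leaves a matrix with Frobenius norm at most $\theta x\sqrt N$. The left side of C3 is thus at most $16n(M'/x)^p$. Both C1 and C3 hold when $x$ is large.

(c) Take $u=0$ and $v=e$. The left side of C3 is at most $T\,P\{\|e\|>x(\sqrt N+\sqrt T)\}$, which is below $\eta n$ when $x$ is large. $\square$

## References

Ahn, S. C. and Horenstein, A. R. (2013), Eigenvalue Ratio Test for the Number of Factors, *Econometrica* **81**, 1203–1227.

Bai, J. and Ng, S. (2002), Determining the Number of Factors in Approximate Factor Models, *Econometrica* **70**, 191–221. Working paper, Boston College, January 2000.

Bai, J. and Ng, S. (2006), Determining the Number of Factors in Approximate Factor Models, Errata, mimeo.

Bai, J. and Ng, S. (2023), Approximate Factor Models with Weaker Loadings, *Journal of Econometrics* **235**, 1893–1916.

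Barigozzi, M., Cho, H. and Maeng, H. (2026), Tail-Robust Factor Modelling of Vector and Tensor Time Series in High Dimensions, arXiv:2407.09390.

Berbee, H. C. P. (1979), *Random Walks with Stationary Increments and Renewal Theory*, Mathematisch Centrum, Amsterdam.

Cai, T., Ma, Z. and Wu, Y. (2015), Optimal Estimation and Rank Detection for Sparse Spiked Covariance Matrices, *Probability Theory and Related Fields* **161**, 781–815.

Cen, Z., Yan, H. and Cho, H. (2026), Divide-and-Conquer is Tail- and Anomaly-Robust: Factor Model Estimation Without Moment Constraints, arXiv:2611.10358.

Chamberlain, G. and Rothschild, M. (1983), Arbitrage, Factor Structure, and Mean-Variance Analysis on Large Asset Markets, *Econometrica* **51**, 1281–1304.

Charikar, M., Steinhardt, J. and Valiant, G. (2017), Learning from Untrusted Data, *Proceedings of the 49th ACM Symposium on Theory of Computing*.

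Chen, L., Dolado, J. J. and Gonzalo, J. (2021), Quantile Factor Models, *Econometrica* **89**, 875–910.

Depersin, J. and Lecué, G. (2022), Robust Sub-Gaussian Estimation of a Mean Vector in Nearly Linear Time, *Annals of Statistics* **50**, 511–536.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2019), Robust Estimators in High Dimensions without the Computational Intractability, *SIAM Journal on Computing* **48**, 742–864.

Diakonikolas, I., Kane, D. and Pensia, A. (2020), Outlier Robust Mean Estimation with Subgaussian Rates via Stability, *Advances in Neural Information Processing Systems* **33**.

Fan, J., Guo, J. and Zheng, S. (2022), Estimating Number of Factors by Adjusted Eigenvalues Thresholding, *Journal of the American Statistical Association* **117**, 852–861.

Hung, H., Yeh, C.-C. and Huang, S.-Y. (2024), On the Asymptotic Properties of Product-PCA under the High-Dimensional Setting, arXiv:2407.19725.

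Jha, C. (2026), Nonparametric Identification of Latent Dimension under Heavy-Tailed and Mixed-Signals, arXiv:2610.00588.

Ledoux, M. and Talagrand, M. (1991), *Probability in Banach Spaces*, Springer, Berlin.

Li, H., Li, Q. and Shi, Y. (2017), Determining the Number of Factors When the Number of Factors Can Increase with Sample Size, *Journal of Econometrics* **197**, 76–86.

Lugosi, G. and Mendelson, S. (2019), Sub-Gaussian Estimators of the Mean of a Random Vector, *Annals of Statistics* **47**, 783–794.

Lyu, Z. and Yuan, M. (2025), Weak Factor Analysis via Temporally Weighted PCA, arXiv:2508.15675.

Maurey, B. (1974), Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$, *Astérisque* **11**.

McDiarmid, C. (1989), On the Method of Bounded Differences, *in* J. Siemons (ed.), *Surveys in Combinatorics*, Cambridge University Press, Cambridge.

McLeish, D. L. (1975), A Maximal Inequality and Dependent Strong Laws, *Annals of Probability* **3**, 829–839.

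Onatski, A. (2010), Determining the Number of Factors from Empirical Distribution of Eigenvalues, *Review of Economics and Statistics* **92**, 1004–1016.

Qiu, J., Li, Z. and Yao, J. (2025), Robust Estimation for Number of Factors in High Dimensional Factor Modeling via Spearman Correlation Matrix, arXiv:2309.00870.

Steinhardt, J., Charikar, M. and Valiant, G. (2018), Resilience: A Criterion for Learning in the Presence of Arbitrary Outliers, *Innovations in Theoretical Computer Science*, arXiv:1703.04940.

van der Vaart, A. W. and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer, New York.

Yata, K. and Aoshima, M. (2010), Effective PCA for High-Dimension, Low-Sample-Size Data with Singular Value Decomposition of Cross Data Matrix, *Journal of Multivariate Analysis* **101**, 2060–2077.

Yu, L., He, Y. and Zhang, X. (2019), Robust Factor Number Specification for Large-Dimensional Elliptical Factor Model, *Journal of Multivariate Analysis* **174**, 104543.

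Zhang, A. R., Cai, T. T. and Wu, Y. (2022), Heteroskedastic PCA: Algorithm, Optimality, and Applications, *Annals of Statistics* **50**, 53–80.
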